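# De-anonymization of Social Networks: How Many Hops Reveal a User

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-hop neighborhoods help an adversary to recognize anonymous users, but the number of hops needed under noise has been unknown. We determine it for an adversary who holds the whole named network and sees the $r$-hop neighborhood of one anonymous user. Both networks are sampled from an Erdős–Rényi network with $n$ nodes and mean degree $\lambda$, where $\lambda\to\infty$ and $\lambda=n^{o(1)}$. Edges are kept at rate $s$, anonymous nodes are kept at rate $t$, and the answer depends on how $\theta=s^2t$ compares with Otter's constant $\alpha\approx0.338$.**

**For fixed $\theta\in(\alpha,1)$ and $\log\lambda=o(\log n/\log^*n)$, the necessary and sufficient number of hops is $\log^*\lambda+\log\log n/\log(\theta\lambda)+O(1)$, and a nearly quadratic algorithm attains it. For fixed $\theta\le\alpha$, the number jumps to $(\frac12+o(1))\log n/\log\lambda$, even with unlimited computation. For every fixed $r\ge3$ and superpolylogarithmic $\lambda$, the noise $1-\theta$ that $r$ hops tolerate has the sharp threshold $\pi^2/(6\log^{(r-1)}n)$, where $\log^{(k)}$ is the $k$-fold logarithm.**

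## I. Introduction

Deleting names from a social network does not protect its users, because its structure can be compared with another network in which the names are known [2]. One user's list of anonymous friends says little. The friends of those friends say more, and a sufficiently large neighborhood identifies the user.

Zhang, Fu, Wang and Lu [1] call this effect the power of collectiveness. They propose to match networks through their relations within $r$ hops, and argue that mean degree $\lambda\approx(\log n)^{1/r}$ is then enough, since each node has about $\log n$ nodes within $r$ hops. For exact matching with $r\ge2$ this cannot hold literally, as such sparse networks have many isolated nodes. The question behind it remains: *how many hops does it take to reveal a user?*

Counting nodes suggests $\log\log n/\log\lambda$ hops. We show that under noise this count misses an unbounded term. A neighborhood of bounded depth carries only a bounded amount of identifying information, however many nodes it contains. If the correlation is high enough, each further hop exponentiates this amount until it reaches a power of the degree. From then on, each hop multiplies it by the number of common neighbors. If the correlation is too low, the information does not grow until cycles come into view.

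We work in the sampling model of [1] with an Erdős–Rényi underlying network, $\lambda\to\infty$ and $\lambda=n^{o(1)}$. The adversary knows the entire named network and the $r$-hop neighborhood of the target. Our contributions are as follows.

1. For fixed $\theta=s^2t\in(\alpha,1)$ and $\log\lambda=o(\log n/\log^*n)$, the best accuracy rises from $o(1)$ to $1-o(1)$ within a bounded number of hops around
$$\log^*\lambda+\frac{\log\log n}{\log(\theta\lambda)}.$$
Thus no bounded number of hops suffices. If moreover $\theta\lambda\ge(1+\varepsilon)\log n$, then $\log^*n+O(1)$ hops identify *every* user, with $n^{2+o(1)}$ operations in total.

2. For fixed $\theta\le\alpha$, the threshold is $(\frac12+o(1))\log n/\log\lambda$, which is half the typical distance in the network. This makes Otter's constant an unconditional threshold for the locality of de-anonymization.

3. For each fixed $r\ge3$ and superpolylogarithmic degree, we find the sharp noise tolerance of $r$ hops, including its constant. For three hops it is $1-\theta=\pi^2/(6\log\log n)$.

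## II. Related Works

The sampling model originates with Pedarsani and Grossglauser [3], and adversaries with knowledge of bounded depth were studied by Hay et al. [4]. When both networks are fully visible, the limits of exact matching are known [5], [6]. Without noise, three hops distinguish all nodes of a sparse random graph above the connectivity threshold [7].

Noisy matching has progressed by looking deeper. The degree profiles of Ding, Ma, Wu and Xu [8] use two hops and tolerate inverse polylogarithmic noise. Mao, Rudelson and Tikhomirov [9] obtain exact matching in three stages at noise $(\log\log n)^{-6-\varepsilon}$, and ask whether more stages give further iterated logarithms. They later reach small constant noise with depth of order $\log\log n$ [10]. Mao, Wu, Xu and Yu [11] reach Otter's threshold by counting trees with order $\log n$ edges. Cheng, Wang and Ying [12] reach it in time $n^{2+o(1)}$ for at most polylogarithmic degree, using depth about $(\log n)^{1/3}$. These works give no matching lower bound on depth. Below Otter's threshold, there is low-degree evidence of computational hardness [13].

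The closest line of work tests correlation between Galton–Watson trees [14], [15]. Ganassali, Massoulié and Semerjian [16] diagonalize the likelihood ratio and show that, at large constant degree and as the depth tends to infinity, testing has a transition at Otter's constant. Maier and Massoulié [17] extend this to asymmetric sampling. We use their diagonalization, the centered pair counts of [16], the matching weight of [14], and the dangling-tree idea of [12], [14], [15]. The new ingredients are an amplification step that gains a full exponential per hop, its sharp initialization, and a converse against an adversary who holds the whole named network.

Our attack below the threshold is related to the rare subgraphs of Barak et al. [18] and the large neighborhoods of Mossel and Xu [19]. Half the typical distance also appears in the noiseless problem for random regular graphs [20].

## III. Network Model and Problem Formulation

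### A. Network Model

The underlying network is $G=\mathcal G(n,p)$ with $p=\lambda/n$. The named network $G_A$ keeps each edge of $G$ with probability $s$. Independently, the anonymized network $G_B$ keeps each edge with probability $s$ and each node with probability $t$, where $s,t\in(0,1]$. An edge present in both is *common*. Put
$$\theta=s^2t,\qquad\lambda_A=s\lambda,\qquad\lambda_B=st\lambda,\qquad\lambda_c=\theta\lambda,\qquad\ell=\frac{\log n}{\log\lambda}.$$

Throughout, $\lambda\to\infty$ and $\lambda=n^{o(1)}$, and the parameters are known. Logarithms are natural, and $\log^*x$ is the least $k$ with $\log^{(k)}x\le1$. "With high probability" (w.h.p.) means with probability $1-o(1)$. Balls in a graph are induced subgraphs.

### B. Problem Formulation

**Definition 1. (View)** The $r$-hop view of a node $u$ is the ball of radius $r$ around $u$ in $G_B$, rooted at $u$, with all labels removed.

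**Definition 2. (Accuracy)** Let the target $u$ be a uniform node, conditioned to be kept in $G_B$. Then $\mathrm{Acc}(r)$ is the largest probability with which a rule, given $G_A$ and the $r$-hop view of $u$, outputs $u$.

**Remark.** $\mathrm{Acc}(r)$ is nondecreasing in $r$, and no limit is placed on computation. The definition covers every nearest-neighbor search on $r$-hop signatures, including those computed by $r$ rounds of message passing. It does not cover procedures that combine the views of many targets, such as the global optimization in [1].

## IV. Conditions for Correct Identification

### A. Preliminaries on Correlated Trees

Let $\mathcal T_k$ be the set of finite unlabeled rooted trees of depth at most $k$, and let $|T|$ be the number of edges of $T$. The *branches* of a tree are the subtrees rooted at the children of its root. Define $\Phi_k=\sum_{T\in\mathcal T_k}\theta^{|T|}$. A tree is a multiset of branches, so for $\theta<1$ we have $\Phi_0=1$ and
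$$\log\Phi_{k+1}=-\sum_{T\in\mathcal T_k}\log\big(1-\theta^{|T|+1}\big)\le\Phi_k\log\frac1{1-\theta}.\tag{1}$$
The inequality follows from convexity. By Otter's theorem [21], the number of rooted trees with $m$ edges is asymptotic to a constant times $m^{-3/2}\alpha^{-m}$. Hence $\sup_k\Phi_k<\infty$ exactly when $\theta\le\alpha$.

Let $X,Y\in\mathcal T_k$ be Poisson Galton–Watson trees with means $\lambda_A,\lambda_B$, cut at depth $k$. Under $\mathbb P_0$ they are independent. Under $\mathbb P_1$ they have $\mathrm{Poi}(\lambda_c)$ *common* pairs of branches, each with law $\mathbb P_1$ at depth $k-1$. They also have $\mathrm{Poi}(\lambda_A-\lambda_c)$ and $\mathrm{Poi}(\lambda_B-\lambda_c)$ further independent branches, respectively. Write $L_k=d\mathbb P_1/d\mathbb P_0$.

The next two lemmas are proved in Appendices A and B. The diagonalization in Lemma 1 is due to [16], [17].

**Lemma 1.** *The laws of $X$ and $Y$ have orthonormal bases $(f_T)$ and $(f'_T)$ indexed by $\mathcal T_k$, equal to $1$ for the one-node tree, such that*
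$$\mathbb E_1[f_T(X)f'_{T'}(Y)]=\theta^{|T|/2}\mathbf 1_{\{T=T'\}}.$$
*Consequently $\mathbb E_0L_k^2=\Phi_k$. If every node of $T$ has at most $\Delta\ge1$ children and $\lambda_B\ge e^{20\Delta}$, then $\|f_T\|_4,\|f'_T\|_4\le e^{2\Delta}$.*

**Lemma 2.** *Let $0\le k\le r$, and suppose that $k=r$ or that $\theta$ is fixed. If $(3\lambda\log\lambda)^{2r+4}\Phi_k=o(n)$, then*
$$\mathrm{Acc}(r)\le\frac{2\lambda_c^{\,r-k}(\log\Phi_k+2)}{\log n}+o(1).$$

We now state the three theorems and prove their negative parts. The positive parts are proved in Section V.

### B. Conditions at Fixed Sampling Rates

**Theorem 1.** *Fix $s,t$ with $\alpha<\theta<1$. Let $\lambda\to\infty$ with $\log\lambda=o(\log n/\log^*n)$, and put*
$$r_*=\log^*\lambda+\frac{\log\log n}{\log(\theta\lambda)}.$$
*There is a constant $C_\theta$ such that:*

*(i) If $r\le r_*-C_\theta$, then $\mathrm{Acc}(r)\to0$.*

*(ii) If $r\ge r_*+C_\theta$, then $\mathrm{Acc}(r)\to1$. This is achieved by a rule that w.h.p. processes all nodes of $G_B$ in $n^{2+o(1)}$ arithmetic operations and makes no wrong match. If also $\theta\lambda\ge(1+\varepsilon)\log n$ for a fixed $\varepsilon>0$, it identifies every node of $G_B$ w.h.p.*

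*Proof of (i).* By (1), for a large constant $C$ the numbers $b_k=C\Phi_k$ satisfy $b_{k+1}\le Ce^{b_k/2}\le e^{b_k}$. So $\Phi_k\le\lambda$ for some $k=\log^*\lambda-O(1)$. Take
$$j=\max\{0,\lfloor\log\log n/\log\lambda_c\rfloor-1\},\qquad r=k+j.$$
Then $r\log\lambda=o(\log n)$, so Lemma 2 applies. Apart from the $o(1)$ term, its bound is $O(\log\lambda/\log n)$ if $j=0$ and $O(\log\lambda/\lambda_c)$ otherwise. □

**Theorem 2.** *Fix $s,t$ with $\theta\le\alpha$, and fix $\varepsilon>0$. Let $\lambda\to\infty$ with $\lambda=n^{o(1)}$.*

*(i) If $r\le(\frac12-\varepsilon)\ell$, then $\mathrm{Acc}(r)\to0$.*

*(ii) If $r\ge(\frac12+\varepsilon)\ell$, then $\mathrm{Acc}(r)\to1$.*

*Proof of (i).* Here $\Phi_r=O(1)$ and $(3\lambda\log\lambda)^{2r+4}\le n^{1-2\varepsilon+o(1)}$. Apply Lemma 2 with $k=r$. □

### C. Condition for a Fixed Number of Hops

**Theorem 3.** *Fix $r\ge3$ and $\varepsilon\in(0,1)$. Suppose that $\log\lambda/\log\log n\to\infty$ and $\lambda=n^{o(1)}$, and let $s,t$ depend on $n$. Put*
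$$\delta_r=\frac{\pi^2}{6\log^{(r-1)}n}.$$

*(i) If $1-\theta\ge(1+\varepsilon)\delta_r$, then $\mathrm{Acc}(r)\to0$.*

*(ii) If $1-\theta\le(1-\varepsilon)\delta_r$, then $\mathrm{Acc}(r)\to1$, and $r+1$ hops identify every node of $G_B$ w.h.p. Both rules w.h.p. process all nodes in $n^{2+o(1)}$ arithmetic operations.*

*Proof of (i).* As $\Phi_k$ increases with $\theta$, it suffices to bound it at $1-\theta=\delta:=(1+\varepsilon)\delta_r$. Trees of depth two correspond to integer partitions, and
$$\log\Phi_2=-\sum_{m\ge1}\log(1-\theta^m)\sim\frac1\delta\int_0^\infty-\log(1-e^{-y})\,dy=\frac{\pi^2}{6\delta}.\tag{2}$$
Thus $\Phi_2=(\log^{(r-2)}n)^{1/(1+\varepsilon)+o(1)}$, and (1) gives $\log\Phi_3=o(\log^{(r-2)}n)$.

If $3\le k<r$ and $\log\Phi_k=o(\log^{(r-k+1)}n)$, then $\Phi_k=(\log^{(r-k)}n)^{o(1)}$, and (1) gives $\log\Phi_{k+1}=o(\log^{(r-k)}n)$. Hence $\log\Phi_r=o(\log n)$. Apply Lemma 2 with $k=r$. □

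**Remark.** At the degree $\lambda=(\log n)^{1/l}$ considered in [1], with $l$ and $\theta\in(\alpha,1)$ fixed, Theorem 1 gives $\log^*n+l+O(1)$ hops. So the term $l$ predicted by counting nodes does appear, and noise adds $\log^*n$ to it.

## V. Algorithms

In Subsections A–C we assume $\theta\ge1/3$ and that $\lambda$ is large. The letters $c,C$ denote positive absolute constants.

A *test* of depth $k$ accepts or rejects a pair $(X,Y)$ of trees in $\mathcal T_k$. Its *miss* is $\mathbb P_1(\text{reject})$ and its *false alarm* is $\mathbb P_0(\text{accept})$. To allow randomization, every node of each tree carries its own independent supply of random numbers, which we regard as part of the tree.

In a network, a few branches at two different nodes may overlap. The following notion handles this.

**Definition 3. (Robust test)** A test is *$\beta$-robust* if there is a set $\mathcal S$ of pairs of collections of branches with two properties.

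- Whenever the test accepts, deleting any set of at most four branches from each tree leaves a pair in $\mathcal S$.
- For all $N,N'\le n$, the probability that $N$ and $N'$ independent Galton–Watson branches, with means $\lambda_A$ and $\lambda_B$, form a pair in $\mathcal S$ is at most $\beta$.

### A. One Hop Exponentiates the Evidence

For a kernel $h(X,Y)$, let $\|h\|_{\rm op}$ be the supremum of $\mathbb E_0[h(X,Y)f(X)g(Y)]$ over $\|f\|_2,\|g\|_2\le1$. It is at most $(\mathbb E_0h^2)^{1/2}$.

We use the following case of an inequality of Giné, Latała and Zinn [22, Theorem 3.3]. Let $(\xi_i)$ and $(\eta_j)$ be independent i.i.d. samples, each of size at most $m$. Let $g$ be a bounded kernel with mean zero in each argument separately. Then
$$\mathbb P\Big(\Big|\sum_{i,j}g(\xi_i,\eta_j)\Big|\ge x\Big)\le C\exp\Big(-c\min\Big\{\frac{x^2}{m^2\mathbb Eg^2},\frac{x}{m\|g\|_{\rm op}},\Big(\frac{x^2}{m\|g\|_\infty^2}\Big)^{1/3},\Big(\frac x{\|g\|_\infty}\Big)^{1/2}\Big\}\Big).\tag{3}$$

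**Lemma 3.** *Suppose that a kernel $h$ at depth $k$ satisfies*
$$\mathbb E_1h-\mathbb E_0h\ge\mu>0,\qquad\mathbb E_0h^2\le\sigma^2,\qquad\|h\|_{\rm op}\le\kappa,\qquad|h|\le\lambda^{1/8}\mu.$$
*Put $J=\min\{\mu^2/\sigma^2,\mu/\kappa,\lambda^{1/4}\}$. Then some test of depth $k+1$ has miss at most $C/J$, has false alarm at most $Ce^{-cJ}$, and is $Ce^{-cJ}$-robust.*

*Proof.* Let the branches be $X_1,\dots,X_N$ and $Y_1,\dots,Y_{N'}$. Using fresh random numbers, give each branch an independent simulated tree $\tilde X_i$ or $\tilde Y_j$ with the same marginal law. Set
$$H_{ij}=h(X_i,Y_j)-h(\tilde X_i,Y_j)-h(X_i,\tilde Y_j)+h(\tilde X_i,\tilde Y_j),\qquad U=\sum_{i,j}H_{ij}.$$
As a kernel in $(X_i,\tilde X_i)$ and $(Y_j,\tilde Y_j)$, $H$ has mean zero in each argument. Its supremum, $L^2$ and operator norms are at most four times those of $h$.

Let $x=\lambda_c\mu/4$. Accept if $N,N'\le2\lambda$, $U\ge x$, and all row and column sums of $H$ have absolute value at most $x/20$.

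*1) Robustness.* Take $\mathcal S=\{N,N'\le2\lambda,\ U\ge x/2\}$. On acceptance, deleting at most four rows and four columns changes $U$ by at most $8x/20+64\lambda^{1/8}\mu\le x/2$. For independent branches, (3) bounds the probability of $\mathcal S$ by $Ce^{-cJ}$. This also bounds the false alarm.

*2) Miss.* Except with probability $Ce^{-c\lambda}$, we have $N,N'\le2\lambda$ and at least $\lambda_c/2$ common pairs. Condition on these counts, and call each common pair and each unpaired branch a *unit*. The units are independent.

The entries of $H$ that belong to common pairs have total mean at least $2x$ and total variance at most $C\lambda^{5/4}\mu^2$. Every other entry involves two units and has mean zero in each. Two such entries are therefore orthogonal unless they involve the same two units, so their sum has second moment at most $C\lambda^2\sigma^2$. Chebyshev's inequality gives $\mathbb P_1(U<x)\le C/J$.

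Given the unit of a row, all but at most one of its entries are independent and centered. By Hoeffding's inequality, the row violates its bound with probability at most $2e^{-c\lambda^{3/4}}$. The same holds for columns, and a union bound finishes the proof. □

**Corollary 1.** *There is an absolute constant $I_0$ with the following property. Suppose that a test of depth $k$ has miss at most $1/4$ and false alarm at most $e^{-I}$, with $I\ge I_0$. Put $I'=\min\{e^{I/3},\lambda^{1/5}\}$. Then some test of depth $k+1$ has miss at most $C/I'\le1/4$, has false alarm at most $e^{-I'}$, and is $e^{-I'}$-robust.*

*Proof.* Apply Lemma 3 to the indicator of acceptance, with $\mu=1/2$, $\sigma^2=e^{-I}$ and $\kappa=e^{-I/2}$. □

The next corollary starts the iteration. It loses only a constant factor of $W$, which is what yields the sharp constant in Theorem 3.

**Corollary 2.** *Let $\mathcal F\subset\mathcal T_k$ consist of trees with at least one edge and at most $\Delta$ children per node. Let $0<\theta_0\le\theta$ and $W=\sum_{T\in\mathcal F}\theta_0^{|T|}\ge4$. If $\lambda\ge(|\mathcal F|e^{4\Delta})^{16}$, then the conclusion of Lemma 3 holds with $J=W/4$.*

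*Proof.* Put
$$h_0(X,Y)=\sum_{T\in\mathcal F}\theta_0^{|T|/2}f_T(X)f'_T(Y),\qquad R=|\mathcal F|e^{4\Delta}.$$
Lemma 1 gives $\mathbb E_0h_0=0$, $\mathbb E_0h_0^2=W$, $\|h_0\|_{\rm op}\le1$ and $\mathbb E_1h_0\ge W$. It also gives $\mathbb E_0h_0^4\le R^4$ and, by Cauchy–Schwarz, $\mathbb E_1h_0^2\le R^2$.

Let $h$ be $h_0$ clipped to $[-R^2,R^2]$. Since $|h-h_0|\le h_0^2/R^2$, we have $\mathbb E_0(h-h_0)^2\le1$ and $\mathbb E_1|h-h_0|\le1$. So Lemma 3 applies with $\mu=W/2$, $\sigma^2=W$ and $\kappa=2$. Note that $W\le|\mathcal F|\le\lambda^{1/4}$. □

### B. Further Hops Multiply the Evidence

**Lemma 4.** *Suppose that a test of depth $k$ has miss at most $1/4$ and false alarm at most $e^{-I}$, where $I=\lambda^{1/5}$. Then, uniformly in $j\ge1$, some test of depth $k+j$ has miss $o(1)$ and false alarm at most $\exp(-I\lambda_c^j/12)$.*

*Proof.* Consider rooted trees $\tau$ of depth at most $j$, embedded in both $X$ and $Y$ with the root preserved. Require the given test to accept the two descendant trees at every depth-$j$ node of $\tau$. If $\tau$ has $V$ nodes, $m$ of them at depth $j$, its score is $12m-V$. Accept if some score is at least $\lambda_c^j$.

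Under $\mathbb P_1$, the common nodes form a Galton–Watson tree with mean $\lambda_c$. Its generation $j$ has mean size $\lambda_c^j$ and relative variance $O(1/\lambda_c)$. The earlier generations have total mean size $O(\lambda_c^{j-1})$. So w.h.p. it has at most $2\lambda_c^j$ nodes up to depth $j$, and at least $\lambda_c^j/4$ accepted nodes at depth $j$. This gives the required score.

Under $\mathbb P_0$, there are at most $4^V$ shapes with $V$ nodes, each with at most $\lambda^{2V}$ pairs of embeddings in expectation. A successful pair needs $m\ge(V+\lambda_c^j)/12$ independent acceptances. The false alarm is therefore at most
$$e^{-I\lambda_c^j/12}\sum_{V\ge1}\big(4\lambda^2e^{-I/12}\big)^V\le e^{-I\lambda_c^j/12}.\qquad□$$

### C. The Local De-anonymization Algorithm

Let $X_r(v)$ be the tree of self-avoiding paths of length at most $r$ from $v$ in $G_A$. Define $Y_r(u)$ likewise in $G_B$. It is determined by the view of $u$.

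> **Algorithm 1** Local De-anonymization
>
> **Input:** $G_A$, the $r$-hop view of $u$, and a test of depth $r$.
>
> 1: Apply the test to $(X_r(v),Y_r(u))$ for every node $v$ of $G_A$.
>
> 2: **return** the accepted node if it is unique; otherwise abstain.

The *nine-branch extension* of a test has depth one larger. It accepts if the original test accepts nine pairs of branches, with no branch used twice. The following lemma is proved in Appendix C.

**Lemma 5.** *Suppose that $r\log(\lambda\log n)=o(\log n)$, and consider a test of depth $r$ with miss $o(1)$.*

*(a) If it is $n^{-11}$-robust, then w.h.p. Algorithm 1 accepts no pair with $v\ne u$, over all targets $u$. Its accuracy is $1-o(1)$.*

*(b) If its false alarm is at most $n^{-13}$, then the conclusion of (a) holds for its nine-branch extension. If also $\lambda_c\ge(1+\varepsilon)\log n$, the extension identifies every node of $G_B$ w.h.p.*

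*Proof of Theorem 1(ii).* Since $\theta>\alpha$, a fixed finite family $\mathcal F$ makes $W$ in Corollary 2, with $\theta_0=\theta$, as large as we wish. This gives a test of bounded depth with miss at most $1/4$ and false alarm at most $e^{-I_0}$, where we may assume $I_0\ge12$.

Now iterate Corollary 1. For $I\ge12$ we have $e^{I/3}/6\ge e^{I/6}$, so $I/6$ grows at least as fast as a tower until the cap is reached. After $\log^*\lambda+O(1)$ steps we have $I=\lambda^{1/5}$.

Lemma 4 with $j=\lceil\log\log n/\log\lambda_c\rceil$ then gives miss $o(1)$ and false alarm $n^{-\omega(1)}$, at depth at most $r_*+O(1)$. Lemma 5(b) gives the recovery claims.

For the running time, all degrees are at most $\lambda\log n$ w.h.p. The initial kernel involves finitely many polynomial features. Each use of Lemma 3 makes $O(\lambda^2)$ calls to the preceding kernel, on real or simulated trees. The best score in Lemma 4 is found from the bottom up, with one maximum-weight bipartite matching for each pair of nodes of equal depth. The expected cost per pair $(u,v)$ is thus $(\lambda\log n)^{O(r_*)}=n^{o(1)}$, and Markov's inequality applies. □

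*Proof of Theorem 3(ii).* Put $\delta=(1-\varepsilon)\delta_r$ and $\theta_0=1-\delta$. Consider depth-two trees in which the number $m$ of nodes in each branch lies in $[\eta/\delta,1/(\eta\delta)]$. For a small constant $\eta>0$, the Riemann sum in (2) shows that their total weight is
$$\prod_m(1-\theta_0^m)^{-1}\ge\exp\Big((1-\varepsilon/2)\frac{\pi^2}{6\delta}\Big)=\big(\log^{(r-2)}n\big)^{\frac{1-\varepsilon/2}{1-\varepsilon}}.$$
Under the normalized weights, the mean number of branches is
$$\sum_m\frac{\theta_0^m}{1-\theta_0^m}\le\sum_m\frac1{m\delta}\le\frac1{\eta^2\delta}.$$
So at least half the weight lies on trees with at most $\Delta=\lceil2/(\eta^2\delta)\rceil$ branches. Let $\mathcal F$ consist of these, without the one-node tree.

All nodes of these trees have at most $\Delta=O(\log\log n)$ children, and $|\mathcal F|\le2^{2\Delta+1}$. Hence Corollary 2 applies. It gives a test of depth three with miss $o(1)$ whose false alarm and robustness parameter are $\exp(-\omega(\log^{(r-2)}n))$.

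Since $\lambda^{1/5}=\omega(\log n)$, applying Corollary 1 another $r-3$ times makes both $n^{-\omega(1)}$ at depth $r$. Both parts of Lemma 5 now apply. The features are coefficients of the power series (5) below, truncated to $2^{O(\Delta)}=(\log n)^{O(1)}$ terms, so the running time is bounded as before. □

### D. Identification by Cycles

Below Otter's threshold the adversary must use cycles. For a graph $F$ with $v(F)$ nodes and $e(F)$ edges, put
$$w(F)=v(F)-e(F)+e(F)/\ell,$$
so that $n^{v(F)}p^{e(F)}=n^{w(F)}$.

**Lemma 6.** *W.h.p. every connected $F\subset G$ with at most $20\ell$ edges has $w(F)>-1/4$. In particular, every connected subgraph with at most $\ell/2$ edges has at most one cycle.*

*Proof.* By Cayley's formula, the expected number of connected subgraphs with $v$ nodes and $v-1+z$ edges is at most
$$\binom nvv^{v-2}v^{2z}p^{v-1+z}\le\exp(v)\,v^{2z}n^{w}.$$
Here $v\le20\ell+1=o(\log n)$, and a violating subgraph has $w\le\min\{-1/4,21-z\}$. Summing over $v$ and $z$ gives $n^{-1/4+o(1)}$. □

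*Proof of Theorem 2(ii).* Fix $0<\gamma\le\min\{\varepsilon/3,1/200\}$, and set
$$a=\lfloor\lambda_c/8\rfloor,\qquad j=\lceil3\gamma\ell\rceil,\qquad b=\lfloor(\tfrac12-\gamma)\ell\rfloor,\qquad M=a^j=n^{3\gamma+o(1)}.$$
It suffices to treat $r=1+j+b$.

A *gadget* is a complete $a$-ary tree of depth $j$ together with $\lfloor M/4\rfloor$ *links*. Links are pairwise node-disjoint paths of length $2b+1$, each joining two leaves and otherwise avoiding the tree. A *pattern* is a root joined to the roots of four disjoint gadgets. The rule accepts $v$ if some pattern embeds as a subgraph both in the view, rooted at $u$, and in $G_A$, rooted at $v$. We show that w.h.p. it accepts $u$ and no other node.

*1) The true node is accepted.* W.h.p. at least $2nt/3$ nodes are kept. Grow a tree of depth $r$ from $u$ along common edges. Each processed node examines the kept nodes outside the current tree, and adopts $2a$ neighbors if it has that many. The tree has $o(n)$ nodes, so each step succeeds with conditional probability at least $1-\eta$, where $\eta=o(1)$.

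Call a node good if it has depth $r$ or has at least $a$ good children. Compare the steps with independent trials and use induction from depth $r$ upwards. Each node fails to be good with probability at most $\eta+\mathbb P(\mathrm{Bin}(2a,3/4)<a)=o(1)$. So w.h.p. $u$ roots a complete $a$-ary tree of depth $r$.

Take four children of $u$. Each has $M$ descendants $j$ levels below it, and each of those has $a^b$ descendants at depth $r$. Pairs of depth-$r$ nodes have not been examined. Hence any two of the $M$ nodes can be linked through a common edge between their descendants, independently, with probability
$$q'=1-(1-ps^2)^{a^{2b}}=n^{-2\gamma+o(1)}.$$
If there are no $\lfloor M/4\rfloor$ disjoint linkable pairs, then some $M/2$ of the nodes contain no linkable pair. This has probability at most $2^Me^{-q'M^2/10}=o(1)$. So the common edges contain a pattern rooted at $u$.

*2) A false match has a gadget with disjoint trees.* Assume the conclusion of Lemma 6. Let $\psi,\varphi$ embed one pattern in $G$ with roots $u\ne v$. Suppose that, for each of the four gadgets, the two images of its tree share a node $y_i$.

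Let $S$ and $S'$ be the unions of the tree paths from $u$ and from $v$, respectively, to the $y_i$. A component of $S\cap S'$ containing two of the $y_i$ contains $u$. It cannot contain three, because $u$ has degree at most two in $S'$. So $S\cap S'$ has at least three components, and $S\cup S'$ has two independent cycles. It has at most $8(j+1)\le\ell/2$ edges, a contradiction.

Thus some gadget $\Gamma$, with tree $T$, satisfies $\psi(T)\cap\varphi(T)=\emptyset$.

*3) Its links are almost disjoint.* Suppose that six links of $\psi(\Gamma)$ meet $\varphi(\Gamma)$, and choose a meeting node on each. Let $F$ consist of these links and the tree paths from their ends to the root of $\psi(T)$. Build $F'\subset\varphi(\Gamma)$ as follows. For a meeting node in $\varphi(T)$, include its tree path to the root. For any other meeting node, include its link and the tree paths from both ends.

Adding a link changes $w$ by $-1+(2b+1)/\ell\le0$. Hence $w(F),w(F')\le1+12j/\ell\le5/4$.

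Nodes of degree at least three in $F$ and in $F'$ lie in the disjoint sets $\psi(T)$ and $\varphi(T)$. So each component of $F\cap F'$ is a path, possibly a single node, or a cycle. Suppose that a component meets $i$ of the six links. All nodes of these links have degree two in $F$. A cycle therefore contains all $i$ links, and a path contains at least $i-2$ of them. Links have length at least $\ell/2$, so in both cases the component has $w\ge i/2$. It follows that
$$w(F\cup F')=w(F)+w(F')-w(F\cap F')\le\tfrac52-3<-\tfrac14.$$
Since $F\cup F'$ is connected with at most $20\ell$ edges, this contradicts Lemma 6.

The same holds with $\psi$ and $\varphi$ exchanged. After deleting ten suitable links from $\Gamma$, its two images are node-disjoint.

*4) Two disjoint images do not exist.* Let $K=\lfloor M/4\rfloor-10\ge M/5$ and $q=\lambda^{2b+1}/n=n^{-2\gamma+o(1)}$. The ends of $K$ links can be chosen in at most $\binom{M^2}K\le(15M)^K$ ways, and the tree has at most $2M$ edges. So the expected number of pairs of disjoint images is at most
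$$(15M)^K\big(n\lambda^{2M}q^K\big)^2\le n^2\big(15Mq^2\lambda^{20}\big)^K=n^2\big(n^{-\gamma+o(1)}\big)^K\to0.\tag{4}$$
Hence w.h.p. no false node is accepted. □

**Remark.** This last rule is an exhaustive search. We make no claim that it is efficient.

## VI. Conclusion

For sparse Erdős–Rényi networks of diverging degree, we determined how much of an anonymous user's surroundings an adversary must see. At fixed noise above Otter's threshold, the answer is an iterated logarithm plus the term predicted by counting neighbors. At or below the threshold, it is half the typical distance. At superpolylogarithmic degree, each fixed number $r\ge3$ of hops has a sharp noise tolerance. Bounded degrees, non-uniform edge probabilities and the sharp tolerance of two hops are not treated here.

## Appendix A: Proof of Lemma 1

We argue by induction on the depth, starting from $f=1$ at depth zero. For a function $g$ on $\mathcal T_k$ and a tree $X$ with branches $X_i$, put
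$$\mathcal E(g)=e^{-\sqrt{\lambda_A}\,\mathbb Eg}\prod_i\big(1+g(X_i)/\sqrt{\lambda_A}\big).$$
If $T$ has $m_S$ branches of each type $S$, define
$$f_T=\Big(\prod_Sm_S!\Big)^{1/2}\Big[\prod_Sz_S^{m_S}\Big]\,\mathcal E\Big(\sum_Sz_Sf_S\Big),\tag{5}$$
where the brackets extract a coefficient. Define $\mathcal E'$ and $f'_T$ in the same way with $\lambda_B$. The Poisson product formula gives
$$\mathbb E\prod_{a=1}^m\mathcal E(g_a)=\exp\Big(\sum_{I\subset[m],\,|I|\ge2}\lambda_A^{1-|I|/2}\,\mathbb E\prod_{a\in I}g_a\Big),\tag{6}$$
and likewise $\mathbb E_1[\mathcal E(g)\mathcal E'(g')]=\exp(\sqrt\theta\,\mathbb E_1[gg'])$, because $\lambda_c/\sqrt{\lambda_A\lambda_B}=\sqrt\theta$. Comparing coefficients proves orthonormality and the correlation formula.

For completeness, let $g$ be a finite real combination of the $f_S$. By (6), $\|\mathcal E(g)\|_2^2$ equals the sum of its squared coefficients on the $f_T$, so $\mathcal E(g)$ lies in their closed span. Also by (6), $\mathcal E$ is continuous in $L^2$, so this holds for all $g\in L^2$. The closed span therefore contains $\exp(-\sum_i\phi(X_i))$ for every $\phi\ge0$. By uniqueness of Laplace functionals, it is all of $L^2$.

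The conditional expectation operator has kernel $L_k$ and is diagonal in these bases. Computing its Hilbert–Schmidt norm in both ways gives $\mathbb E_0L_k^2=\Phi_k$.

For the fourth moment, apply Cauchy's formula to (5) on the torus $|z_S|=\sqrt{m_S}$. Since $m_S!\le m_S^{m_S}$, we get $\|f_T\|_4\le\sup\|\mathcal E(g)\|_4$ over this torus. There $\|g\|_2^2\le\Delta$, and by induction $\|g\|_4\le\Delta e^{2\Delta}\le e^{3\Delta}$. Applying (6) to $g,g,\bar g,\bar g$ gives
$$\mathbb E|\mathcal E(g)|^4\le\exp\big(6\Delta+4\lambda_A^{-1/2}e^{9\Delta}+\lambda_A^{-1}e^{12\Delta}\big)\le e^{8\Delta}.$$
The same argument applies to $f'_T$. □

## Appendix B: Proof of Lemma 2

An edge of the view that is absent from $G_A$ leads to another part of $G_A$, which the adversary also knows. The main task is to show that this knowledge is useless.

We use the squared Hellinger distance $\mathsf H^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$. It is jointly convex, subadditive over products, and at most both the total variation distance and the $\chi^2$-divergence.

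*1) A branching description of the view.* Given a tree $x\in\mathcal T_m$, generate a new tree as follows. Retain the root, and retain each child of a retained node with probability $st$. At each retained node of depth $i<m$, attach $\mathrm{Poi}(\lambda_B-\lambda_c)$ independent extra branches from $\mathcal T_{m-i-1}$, called *pieces*.

If the pieces have the Galton–Watson laws $\nu_{m-i-1}$ with mean $\lambda_B$, the result is the conditional law $Q_m(\cdot|x)$ of $Y$ given $X=x$ under $\mathbb P_1$. Given $G_A$, define $Q^A_m$ recursively by drawing the pieces instead from the laws
$$\nu^A_i=\frac1n\sum_zQ^A_i(\cdot\,|X_i(z)),\qquad i<m.$$

We claim that, jointly with $(G_A,u)$, the view can be coupled with a sample from $Q^A_r(\cdot|X_r(u))$, with failure probability $O(\lambda^{2r+2}/n)=o(1)$.

To see this, explore the view breadth first, given $G_A$. At each processed node, an untouched $G_A$-neighbor becomes a child with probability $st$. Any other untouched node does so with probability $tps(1-s)/(1-ps)$. Let $S$ be the size of the $r$-ball of $u$ in $G$. Replacing children of the second kind by $\mathrm{Poi}(\lambda_B-\lambda_c)$ uniform nodes costs $O(np^2+pS)$ per processed node. The only other discrepancy is a previously touched $G_A$-neighbor other than the parent, or an edge between two depth-$r$ nodes. Either forces a cycle in the ball. Such a cycle has probability $O(\lambda^{2r+1}/n)$, and $\mathbb ES^2=O(\lambda^{2r})$. This proves the claim.

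*2) Averaging over locations.* This step is a soft-covering argument in the sense of Wyner [23]. For $m\le k$, let
$$d_m=\mathsf H^2\Big(\frac1n\sum_zQ_m(\cdot|X_m(z)),\ \nu_m\Big).$$
By convexity, $\mathbb Ed_m$ can only increase if we average over $M$ independent uniform nodes instead of all nodes.

Explore their balls in turn, coupling each with a fresh Galton–Watson tree. The earlier balls have expected total size $O(M\lambda^m)$, so each coupling fails with probability $O(M\lambda^{2m+2}/n)$. This also bounds the expected total variation distance between the two averages, since each term has weight $1/M$. For independent trees, Lemma 1 shows that the average has expected $\chi^2$-divergence $(\Phi_m-1)/M$ from $\nu_m$. Taking $M=\lceil\sqrt{n\Phi_k}/\lambda^{m+1}\rceil$ gives
$$\mathbb Ed_m=O\big(M\lambda^{2m+2}/n+\Phi_k/M\big)=O\big(\lambda^{m+1}\sqrt{\Phi_k/n}\big).$$

Put $D=\lambda\log\lambda$ and $\zeta=\lambda^2\sqrt{\Phi_k/n}$. Let $Z_i$ be the average over $z$ of the number of self-avoiding paths of length $i$ from $z$ in $G_A$, so that $\mathbb EZ_i\le\lambda^i$. By Markov's inequality, w.h.p. $d_m\le D^m\zeta$ for all $m\le k$ and $Z_i\le D^i$ for all $i$. Fix such a $G_A$.

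Let $e_m=\mathsf H^2(\nu_m^A,\nu_m)$. Condition on the root, the retained nodes and the numbers of pieces, and replace the pieces by Galton–Watson ones. Subadditivity, convexity and the triangle inequality for $\mathsf H$ give
$$e_m\le2d_m+2\sum_{i<m}\lambda Z_{m-i-1}e_i\le2D^m\Big(\zeta+\sum_{i<m}e_iD^{-i}\Big).$$
By induction,
$$\zeta+\sum_{i<k}e_iD^{-i}\le3^k\zeta.\tag{7}$$

*3) Removing the upper pieces.* Let $j=r-k$. Delete from the observation all pieces attached at depths less than $j$. This can only help the adversary, who can regenerate them from $G_A$.

Next replace the remaining pieces by Galton–Watson ones. By (7), this changes the joint law of $u$ and the observation, in squared Hellinger distance, by at most
$$\sum_{i<k}D^{r-i}e_i\le(3D)^r\zeta=o(1).$$
The observation $Y$ is now obtained from $X_r(u)$ through a channel $Q$ that does not depend on $G_A$.

*4) Counting information.* Feed $Q$ with a Galton–Watson tree. Let $\nu$ be the output law and $L(x,y)=Q(y|x)/\nu(y)$. Let $I_i$ be the mutual information between input and output when $i$ levels without pieces lie above the bottom $k$ levels. By Jensen's inequality,
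$$I_0=\mathbb E_1\log L_k\le\log\Phi_k.$$
Revealing the ordered list of retained branches on both sides can only increase the mutual information. Their number is $\mathrm{Poi}(\lambda_c)$, whose entropy is at most $\lambda_c$ for large $\lambda_c$. So $I_{i+1}\le\lambda_c+\lambda_cI_i$, and hence $I_j\le\lambda_c^j(\log\Phi_k+2)$.

For any rule $\hat u$, which we may take deterministic, and any $G_A$,
$$\mathbb P(\hat u=u,\ L\le\sqrt n\mid G_A)\le\frac1n\sum_{z,y}\sqrt n\,\nu(y)\mathbf 1_{\{\hat u(G_A,y)=z\}}\le n^{-1/2}.$$
Finally, $X_r(u)$ is within $o(1)$ of a Galton–Watson tree in total variation, and for the latter $\mathbb E(\log L)^+\le I_j+1$. Thus $\mathbb P(L>\sqrt n)\le2(I_j+1)/\log n+o(1)$, which proves the lemma. □

## Appendix C: Proof of Lemma 5

*1) Typical structure.* W.h.p. all degrees in $G$ are at most $\lambda\log n$, so all balls of radius $r+1$ have $n^{o(1)}$ nodes. A ball of radius $R$ with two cycles contains a connected subgraph with two cycles and at most $4R+2$ edges. By Lemma 6, w.h.p. every ball of radius $2r+2$ therefore has at most one cycle. Call this joint event $\mathcal G$.

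*2) Comparison with trees.* Delete at most two prescribed nodes from $G$, and fix distinct roots among the rest. Consider the event that their balls of a given radius are disjoint trees, have total size at most $n^{1/4}$, and have some prescribed property. Its probability is at most twice the probability of that property for independent $\mathrm{Poi}(\lambda)$ Galton–Watson trees.

Indeed, along the breadth-first exploration of such a forest, each offspring probability satisfies
$$\mathbb P(\mathrm{Bin}(n',p)=i)\le\frac{\lambda^i}{i!}e^{-p(n'-i)}\le\mathbb P(\mathrm{Poi}(\lambda)=i)\,e^{2\lambda n^{-3/4}},$$
and there are at most $n^{1/4}$ factors. Sampling decisions and random numbers can be added independently afterwards.

*3) Part (a).* Fix $u\ne v$. For each neighbor $x$ of $u$, consider its $(r-1)$-ball in $G-u$. On $\mathcal G$, after discarding at most two neighbors, these balls are disjoint trees and contain no other neighbor of $u$. The same holds at $v$.

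There are also at most two paths of length at most $2r$ from $u$ to $v$. Discard the neighbors through which they leave $u$ and enter $v$. The remaining balls avoid $u$ and $v$, and those at $u$ are disjoint from those at $v$, since any violation would produce another such path. At most four neighbors have been discarded on each side.

Condition on the edges at $u$ and $v$, their sampling decisions, and which neighbors of $u$ are kept. There are at most $n^8$ choices of discarded neighbors. For each choice, step 2 and robustness bound by $2n^{-11}$ the probability that the remaining balls are as above and their branches form a pair in $\mathcal S$. A union bound over $u$ and $v$ shows that a false pair is accepted with probability at most $2/n+\mathbb P(\mathcal G^c)=o(1)$.

The $r$-ball of the random target in $G$ is a tree w.h.p. Sampling a $\mathrm{Poi}(\lambda)$ tree produces the law $\mathbb P_1$. By step 2, the true pair is rejected with probability at most twice the miss plus $o(1)$.

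*4) Part (b).* If the extension accepts, then deleting four branches on each side leaves at least one accepted pair. So the extension is $n^2\cdot n^{-13}$-robust. Its miss is $o(1)$ because $\lambda_c\to\infty$, and (a) applies at depth $r+1$.

Suppose now that $\lambda_c\ge(1+\varepsilon)\log n$. By the Chernoff bound, w.h.p. every kept node has at least $m=\lceil c_\varepsilon\log n\rceil$ common neighbors, for some $c_\varepsilon>0$. Fix such a node $u$, condition as above, and take its first $m$ common neighbors.

On $\mathcal G$, rejection of the true pair at $u$ requires at least $m-10$ of them to have disjoint tree balls and to be rejected. If the original test has miss $\eta=o(1)$, step 2 bounds this probability by $2^{m+1}\eta^{m-10}=n^{-\omega(1)}$. A union bound over $u$ finishes the proof. □
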